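# The Resolution Limit of Dynamic Connectivity Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic connectivity analysis slides a window along a multivariate time series, factorizes the resulting tensor of covariance matrices, and clusters the time factor. We determine, with exact constants, when the hidden states can be found and how wide the window should be. The series is Gaussian, and its covariance follows a sticky Markov chain. With $p$ regions, $N$ time points, persistence time $\tau$ and contrast $h$ between the states, the governing quantity is $\Lambda=N\tau h^4/(2p^2)$. When $\Lambda>1$, a sliding-window factorization detects the dynamics and correlates with the states, without initialization or structural assumptions. When $\Lambda<1$, no procedure can do either task, already for two states whose difference has sufficiently high rank. The optimal window is much shorter than the dwell time. For slow switching, missing its width by a factor $\kappa$ multiplies the threshold by $\cosh^2(\frac23\log\kappa)$. When the rank is much smaller than $\sqrt{N/\tau}$, exhaustive search succeeds far below the threshold, in a region where low-degree polynomial tests fail.

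## 1 Introduction

Many dynamic tensors are constructed from a time series. In resting-state brain imaging, one computes a connectivity matrix within each of many overlapping windows and stacks the results into a region by region by time array. Clustering its time mode produces "connectivity states" (Allen et al., 2014). Sun and Li (2019) proposed to factorize this tensor first, under low-rank, sparsity and fusion constraints, and then to cluster the time factor. Their clustering guarantee assumes independent Gaussian noise and a good starting point. Overlapping windows violate the first assumption, and the design of the windows is left to experimentation. Meanwhile, neuroscientists have asked whether sliding windows can distinguish real states from sampling variability at all (Leonardi and Van De Ville, 2015; Hindriks et al., 2016), and some have turned to hidden Markov models (Vidaurre et al., 2017).

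Three lines of theory bear on this question. The first concerns Gaussian hidden Markov models whose *mean* switches. Zhang and Weinberger (2022) studied estimation, and Kaddouri and Ndaoud (2026) obtained sharp clustering rates. Relatedly, Pambukyan and Nersisyan (2026) optimized a detection window as the switching rate vanishes. The second line concerns covariance differences without hidden dynamics. Cai and Ma (2013) found the minimax rate for testing a covariance matrix, and Kammoun and Couillet (2023) analyzed kernel clustering of independent samples when $N$ is proportional to $p$. The third concerns signals in additive noise. It includes spectral transitions (Baik et al., 2005), their optimality (Banks et al., 2018; Perry et al., 2018), and computational gaps in tensor clustering (Luo and Zhang, 2022). In this line, Aubin et al. (2019) showed that the covariance of the prior can improve a spectral threshold, which is the principle behind our window. None of these works gives the threshold for a switching covariance in high dimensions, or the threshold of the sliding-window method.

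This article determines both thresholds and shows that they can coincide. First, we compute the limiting top eigenvalue and accuracy of sliding-window factorization, for any fixed number of states with arbitrary covariance matrices. At one explicit width, the transition occurs at $\Lambda=1$. A window as long as the dwell time fails at every fixed $\Lambda$. Second, we prove that no procedure, including exact likelihood inference, can improve the constant $1$ in the worst case. Third, we identify when low rank helps. The boundary is at rank $\sqrt{N/\tau}$, and below it there is a gap between exhaustive search and low-degree polynomials.

The main difficulty is that the noise is a quartic function of the data. Its entries are dependent, and its size must be found exactly on a frequency band that may shrink to zero. We handle it by a Chebyshev expansion in which each departure from independent noise has a polynomially small weight.

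Section 2 describes the model, Section 3 gives the algorithm and its tuning, and Section 4 states the results. All proofs are in the Supplementary Materials.

## 2 Model

### 2.1 Connectivity states

We observe $x_1,\dots,x_N\in\mathbb R^p$. Given labels $z_t\in\{1,\dots,K\}$, they are independent, with
$$x_t\sim N(0,\Sigma_{z_t}).$$
The labels form a stationary Markov chain. At each step the label is kept with probability $\rho\in[0,1)$ and is otherwise redrawn from a distribution $\pi$ with positive entries. Define
$$\tau=\sum_{j\in\mathbb Z}\rho^{2|j|}=\frac{1+\rho^2}{1-\rho^2},\qquad B=\frac N\tau,\qquad D=\frac{p^2}2 .$$
For $\rho$ near one, a visit to state $k$ lasts about $\tau/(1-\pi_k)$ steps on average. Thus $B$ is of the order of the number of visits.

The baseline $\Sigma=\sum_k\pi_k\Sigma_k$ is assumed invertible. Put $\Delta_k=\Sigma^{-1/2}\Sigma_k\Sigma^{-1/2}-I$, and let $h^2$ be the largest eigenvalue of the $K\times K$ matrix with entries $\sqrt{\pi_k\pi_l}\operatorname{tr}(\Delta_k\Delta_l)$. The signal strength is
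$$\Lambda=\frac{N\tau h^4}{2p^2}.$$
It is invariant under invertible linear transformations of the regions. Static connectivity is the case $\Lambda=0$.

### 2.2 Detection and recovery

A test *detects* the dynamics if both of its error probabilities tend to zero. For a nonzero time factor $v\in\mathbb R^N$ orthogonal to $\mathbf 1$, let $R^2(v)$ be the fraction of $\|v\|^2$ lying in the span of the $K$ state indicator vectors. An estimator *weakly recovers* the states if its $R^2$ stays bounded away from zero.

For two equally likely states, coded as $z_t=\pm1$, we have $R^2(v)=\langle v,z\rangle^2/(N\|v\|^2)+o_P(1)$. Up to a global sign, the signs of $v$ then mislabel a fraction at most $1-R^2(v)+o_P(1)$ of the time points.

### 2.3 A special case: two states and a change of given rank

Let $r\le p$ be even, and let $J$ be the $r\times r$ diagonal matrix with $r/2$ entries $1$ and $r/2$ entries $-1$. Consider two equally likely states with
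$$\Delta_\pm=\pm\Delta,\qquad \Delta=\theta\,O\operatorname{diag}(J,0)\,O^\top,\qquad O\in SO(p),\quad 0<\theta\le\tfrac12. \tag{1}$$
Here $h^2=r\theta^2$. A small $r$ corresponds to the low-rank tensor assumption of Sun and Li (2019).

Write $\mathbb P$ for the law of this model when $\Sigma=I$ and $O$ is Haar distributed. Write $\mathbb Q$ for the law of independent $N(0,I)$ observations. Our lower bounds compare $\mathbb P$ with $\mathbb Q$, so they hold even when $\Sigma,\rho,r$ and $\theta$ are known.

## 3 Estimation

### 3.1 Sliding-window factorization

A window is a probability distribution $(w_j)$ on the integers. Its standard deviation $\sigma$ is called its width. With $\ell(\omega)=4\sin^2(\omega/2)$, we require
$$\Big|\sum_jw_je^{ij\omega}\Big|^2\le\frac1{1+\sigma^2\ell(\omega)}. \tag{2}$$
Every rectangular window satisfies (2), as does every exponential window $w_j=(1-q)q^j$, $j\ge0$; see Lemma 1. Windows wrap around the ends of the series, and $H$ denotes the circulant matrix with $(Hv)_s=\sum_jw_jv_{s-j}$.

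**Algorithm 1.** The inputs are the series, a window, and a pilot estimate $\widehat\Sigma$ of the baseline.

1. Set $y_t=\widehat\Sigma^{-1/2}x_t$ and $\psi_t=(y_ty_t^\top-I)/\sqrt2$.
2. Form $G_{st}=\langle\psi_s,\psi_t\rangle$ for $s\ne t$, and set $G_{tt}=D$.
3. Maximize $u^\top HGH^\top u$ over unit vectors $u\perp\mathbf 1$. Let $\nu$ be the maximum and $\hat u$ a maximizer.
4. Output the statistic $T=(\nu-D)/\sqrt{DB}$ and the time factor $\hat v=H^\top\hat u$.

The sliding-window tensor has slices $\sum_jw_j\psi_{s-j}$. Apart from the diagonal correction in Step 2, $\hat u$ is the leading singular vector of its centered time-mode unfolding. The correction is the familiar removal of self-products from a Gram matrix (see Ndaoud, 2022). Step 4 gives each time point the average loading of the windows containing it. The cost is $O(N^2p+N^3)$ for $p\le N$.

### 3.2 Tuning

The width we recommend is
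$$\sigma_*=\left\{\frac{N\tau(\tau^2-1)}{2p^2}\right\}^{1/4}. \tag{3}$$
It does not involve $K$ or the state matrices. An exponential window can match it exactly. When $\sigma_*$ and $\tau$ are large, a rectangular window matches it at length $(72N\tau^3/p^2)^{1/4}$.

At $\Lambda=1$ and for large $\tau$, (3) becomes $\sigma_*\sim\sqrt\tau/h$. This is the geometric mean of $\tau$ and $h^{-2}$, as in classical Wiener smoothing. The proof also shows that the window acts as the quadratic fusion penalty $D\sigma^2\sum_t(v_t-v_{t-1})^2$. Window width and fusion strength are therefore asymptotically the same parameter.

## 4 Theory

### 4.1 Theory for the sliding window

All limits are as $N\to\infty$.

**Assumption 1.** $K$ and $\pi$ are fixed, $\rho\to\rho_0\in[0,1]$, $p\le N$, and $N^{c_0}\le B\le p^2N^{-c_0}$ for some fixed $c_0>0$.

**Assumption 2.** Given the labels, $\widehat\Sigma$ is independent of the series. Moreover, $\|\widehat\Sigma^{-1/2}\Sigma\widehat\Sigma^{-1/2}-I\|\to0$ in probability.

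Assumption 1 allows bounded or diverging dwell times. When $\Lambda$ is of order one, its upper bound on $B$ says that $\tau h^2$, the contrast accumulated during one visit, diverges polynomially.

Assumption 2 costs nothing when $N/p\to\infty$. One sets aside the first $N_0$ observations, where $\max(p,\tau)\ll N_0\ll N$, and uses their sample covariance. Since $\Sigma_k\preceq\Sigma/\pi_k$, its relative error is $O_P(\sqrt{(p+\tau)/N_0})$, whatever the condition number of $\Sigma$.

Fix $\kappa>0$. For $\zeta>0$ define
$$c(\omega)=\frac{1-\rho^2}{(1-\rho)^2+\rho\,\ell(\omega)},\qquad g_\zeta(\omega)=\frac1{\zeta+\frac12\kappa^2\tau\sqrt{\tau^2-1}\,\ell(\omega)},$$
$$m_j(\zeta)=\lim\ \tau\int_{-\pi}^{\pi}g_\zeta^j\,\frac{d\omega}{2\pi}\quad(j=1,2),\qquad \chi(\zeta)=\lim\int_{-\pi}^{\pi}c\,g_\zeta\,\frac{d\omega}{2\pi}.$$
Here $c$ is the spectral density of the label process. The limits plainly exist if $\rho_0<1$. If $\rho_0=1$, rescaling $\omega$ by $\tau$ gives, with $\alpha=\sqrt{2\zeta}/\kappa$,
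$$m_1=\frac1{\kappa^2\alpha},\qquad m_2=\frac1{\kappa^4\alpha^3},\qquad \chi=\frac2{\kappa^2\alpha(1+\alpha)}. \tag{4}$$
Both $m_2$ and $\chi$ decrease from $\infty$ to $0$. Put $\mathcal E(\zeta)=\zeta+m_1(\zeta)$, so that $\mathcal E'=1-m_2$. Define $\zeta_0$ by $m_2(\zeta_0)=1$, set $\lambda_c=1/\chi(\zeta_0)$, and let
$$\Theta(\lambda)=\begin{cases}\mathcal E(\zeta_0),&\lambda\le\lambda_c,\\ \mathcal E\big(\chi^{-1}(1/\lambda)\big),&\lambda>\lambda_c.\end{cases}$$
The derivative $\Theta'$ is continuous. It vanishes up to $\lambda_c$ and is positive beyond it.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $\sqrt\Lambda\to\lambda\in[0,\infty)$, and that the window satisfies (2) with $\sigma^2=(\kappa^2+o(1))\sigma_*^2$. Then, in probability,*
$$T\to\Theta(\lambda),\qquad R^2(\hat v)\to\Theta'(\lambda).$$

Each width thus has a sharp threshold $\lambda_c^2$, which governs both detection and weak recovery. Below it, the time factor is asymptotically unrelated to the states, however smooth it looks. The next two results show how the threshold depends on the width.

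**Corollary 1.** *Always $\lambda_c\ge1$, with equality at $\kappa=1$. If $\rho_0>0$, equality holds only there. For $\kappa=1$, static connectivity gives $T\to1+(1+\rho_0^2)/(1+\rho_0)^2$. Every model with $\lambda>1$ gives a strictly larger limit and is weakly recovered.*

**Corollary 2.** *In the setting of Theorem 1, suppose that $\tau\to\infty$. Then*
$$\lambda_c^2=\cosh^2\!\big(\tfrac23\log\kappa\big).$$
*Above this threshold,*
$$R^2(\hat v)\to\frac{2(\alpha^3-\kappa^{-4})}{\alpha^2(1+2\alpha)},\qquad\text{where }\alpha>0\text{ solves }\ \alpha(1+\alpha)=\frac{2\lambda}{\kappa^2}.$$
*If instead $\sigma/\sigma_*\to\infty$ and $\sigma=o(N)$, then $R^2(\hat v)\to0$ for every finite $\lambda$.*

For fixed $\kappa$, the limiting accuracy tends to one as $\lambda$ grows. Moderate mistuning is inexpensive: a factor of two in the width raises the threshold by about 23%. However, Assumption 1 implies $\sigma_*/\tau\to0$. The natural rule of matching the window to the dwell time therefore falls in the last case and recovers nothing.

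### 4.2 Theory for arbitrary procedures

We next show that the constant in Corollary 1 cannot be improved by leaving the class of window methods.

**Theorem 2.** *Consider model (1) under Assumption 1. Suppose that $\limsup\Lambda<1$ and $N\theta^2/p\to0$. Then $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2=O(1)$, so every test of vanishing size has vanishing power. Moreover, every estimator $v$ taking values in the unit sphere satisfies*
$$\mathbb E_{\mathbb P}\,\langle v,z\rangle^2/N=O(B^{-1/2}).$$

Since $N\theta^2/p=\sqrt{2\Lambda B}/r$, the second condition holds whenever $r\gg\sqrt B$. In particular it holds when $r\asymp p$. Together, Corollary 1 and Theorem 2 identify
$$N\tau h^4=2p^2$$
as the exact minimax threshold for two equally likely states, for both detection and weak recovery.

### 4.3 Theory with a low rank

It remains to consider $r\ll\sqrt B$. Define the degree-$k$ advantage
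$$\mathrm{Adv}_k=\sup\{\mathbb E_{\mathbb P}f:\ f\text{ a polynomial in the data},\ \deg f\le k,\ \mathbb E_{\mathbb Q}f^2=1\}.$$
If it is bounded, no degree-$k$ polynomial separates the two laws by a diverging number of standard deviations (Hopkins, 2018; Kunisky et al., 2022).

**Theorem 3.** *Consider model (1) under Assumption 1, and let $k\ge1$.*

*(a) If $\limsup\Lambda<1$ and $k\log N=o(r)$, then $\mathrm{Adv}_k=O(1)$.*

*(b) For every rank, if $\Lambda(k\log N)^3\to0$, then $\mathrm{Adv}_k\to1$.*

**Theorem 4.** *Consider model (1) with arbitrary $O$ and $\Sigma$, under Assumptions 1 and 2. Suppose that $N\theta^2/p\to\infty$ and $\tau h^2/\log N\to\infty$. Given $r$, $\theta$ and $\tau$, an exhaustive search detects the dynamics and mislabels only $o_P(N)$ time points, up to a global sign.*

When $\Lambda$ tends to a positive constant, the results combine as follows.

| | $\Lambda<1$ | $\Lambda>1$ |
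|---|---|---|
| $r\gg\sqrt B$ | Every procedure fails | Algorithm 1 succeeds |
| $r\ll\sqrt B$ | Exhaustive search succeeds; degree $o(r/\log N)$ fails | Algorithm 1 succeeds |

Statistically, low rank reduces the required length from $2p^2/(\tau h^4)$ to order $p/\theta^2$. Theorem 3 is evidence that efficient algorithms cannot achieve this reduction. It does not prove hardness for all algorithms, and the general low-degree conjecture has counterexamples (Mao, 2026).

Our results leave open the optimal accuracy above the threshold, adaptation to $\tau$, and the exact constant for an unknown baseline when $N\asymp p$. They do not cover serially correlated noise, and the lower bounds do not address sparse changes.

# Supplementary Materials

Constants $c,C>0$ may depend on fixed parameters, but not on $N$. "With high probability" means with probability tending to one. Let $L$ be the Laplacian of the $N$-cycle, whose symbol is $\ell(\omega)$. Put
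$$\Pi_*=\tfrac12\tau\sqrt{\tau^2-1}\,L,\qquad \varepsilon_0=\sqrt{B/D},\qquad F=H^\top H.$$
Then $\sigma_*^2L=\varepsilon_0\Pi_*$ and $\varepsilon_0\to0$. A vector is called *flat* if its entries are $O(N^{-1/2})$.

## S.1 Auxiliary lemmas

Lemma 1 gives the properties of the windows.

**Lemma 1.** *Every window satisfies $I-\sigma^2L\preceq F\preceq I$. Exponential and rectangular windows satisfy (2).*

*Proof.* Let $j,j'$ be independent draws from the window. The symbol of $I-F$ is $2\,\mathbb E\sin^2(\omega(j-j')/2)$, which lies between $0$ and $\sigma^2\ell(\omega)$.

An exponential window has $\sigma^2=q/(1-q)^2$ and gives equality in (2).

A rectangular window of length $M\ge2$ has $\sigma^2=(M^2-1)/12$. With $y=\sin^2(\omega/2)$ and $y_j=\sin^2(\pi j/M)$, the symbol of $F$ is
$$\frac{\sin^2(M\omega/2)}{M^2y}=\prod_{j=1}^{M-1}\Big(1-\frac y{y_j}\Big),\qquad\text{where }\sum_j\frac1{y_j}=4\sigma^2 .$$
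For $y\le y_1$ it is at most $e^{-\sigma^2\ell}$. For $y>y_1\ge4/M^2$, its reciprocal is at least $M^2y\ge1+\sigma^2\ell$. The case $M=1$ is trivial. ∎

Lemma 2 evaluates the quadratic forms that involve only the labels. Let $f_0=1,f_1,\dots,f_{K-1}$ be an orthonormal basis of $L^2(\pi)$, and define the flat vectors $a_j(t)=f_j(z_t)/\sqrt N$.

**Lemma 2.** *Fix $\kappa,\zeta>0$ and let $Z=(\zeta I+\kappa^2\Pi_*)^{-1}$. Its entries lie in $[0,C/\tau]$, its row sums equal $1/\zeta$, and $\operatorname{tr}(Z^j)/B\to m_j(\zeta)$. In probability,*
$$(a_i^\top a_j)_{ij}\to I,\qquad (a_i^\top Za_j)_{ij}\to\operatorname{diag}\big(1/\zeta,\chi(\zeta),\dots,\chi(\zeta)\big).$$

*Proof.* The matrix $\zeta Z$ is cyclic convolution with a two-sided geometric law. This law has variance $O(\tau^2)$, and its largest atom is $O(1/\tau)$. The symbol $g_\zeta$ is bounded and monotone on $[0,\pi]$, so its Riemann sums, and those of its square, have error $O(1/N)$. This proves the deterministic claims.

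For $i,j\ge1$, the cyclic lag-$k$ average of $f_i(z_t)f_j(z_{t+k})$ has mean $\delta_{ij}\rho^{|k|}+O(|k|/N)$. Its variance is $O((\tau+|k|)/N)$, because the chain regenerates with probability $1-\rho\asymp1/\tau$ at each step. Now average over the geometric law and apply Parseval's identity. The remaining entries follow from $Za_0=a_0/\zeta$ and $a_0^\top a_j=O_P(B^{-1/2})$ for $j\ge1$. ∎

The next two lemmas control the noise. Let $y_t\sim N(0,\Omega_t)$ be independent, with
$$\max_t\|\Omega_t\|\le C,\qquad \max_t\|\Omega_t-I\|_F^2=o(p). \tag{S1}$$
Set $\phi_t=(y_ty_t^\top-\Omega_t)/\sqrt2$ and
$$W_{st}=\frac{\langle\phi_s,\phi_t\rangle}{\sqrt{DB}}\,1\{s\ne t\}.$$
Uniformly over $s\ne t$,
$$\mathbb E\langle\phi_s,\phi_t\rangle^2=\tfrac12\big\{(\operatorname{tr}\Omega_s\Omega_t)^2+\operatorname{tr}[(\Omega_s\Omega_t)^2]\big\}=(1+o(1))D. \tag{S2}$$
Take $Z$ as in Lemma 2, with $\zeta>\zeta_0$. Let $V$ be diagonal, with $V_{ss}=\sum_tZ_{tt}\,\mathbb EW_{st}^2=m_1(\zeta)+o(1)$. Define
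$$Q_{-1}=0,\qquad Q_0=Z,\qquad Q_{k+1}=Z(WQ_k-VQ_{k-1}).$$
These are matrix Chebyshev polynomials. Their use to cancel backtracking terms follows Feldheim and Sodin (2010).

**Lemma 3.** *For deterministic flat vectors $a,b$, all large $N$, and $1\le k\le2\log^2N$,*
$$\mathbb E(a^\top Q_kb)^2\le N^{-c}(1-c)^k .$$

*Proof.* We expand the moment over partitions, bound each term, and count the terms.

*Step 1: Expansion.* Start with the word $ZWZ\cdots WZ$ containing $k$ letters $W$. The recursion says that $Q_k$ is obtained by choosing a collection of disjoint subwords $WZW$, replacing each by $-V$, and summing over all choices.

Without replacements, the square consists of two *chains* of the form
$$(Za)_{s_1}W_{s_1t_1}Z_{t_1s_2}\cdots W_{s_kt_k}(Zb)_{t_k}.$$
Together they have $n=2k$ *factors* $W$ and $n-2$ *links* $Z$. Call the $2n$ index positions *slots*. Each slot carries one matrix $\phi$, and four slots are ends of chains.

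Apply the moment–cumulant formula to these matrices. This gives a sum over partitions of the slots. By centering and independence, each block has size at least two, and its slots share a time index. The time indices of different blocks are summed freely, subject to $W_{tt}=0$. In particular, the two slots of a factor lie in different blocks.

A *fold* is a pair of consecutive factors in one chain for which $\{t_i,s_{i+1}\}$ and $\{s_i,t_{i+1}\}$ are both blocks. Summing over its inner time index replaces $WZW$ by exactly $V$. Distinct folds share no factor. By inclusion–exclusion, $\mathbb E(a^\top Q_kb)^2$ is therefore the sum over partitions with no fold.

*Step 2: Weights.* Fix such a partition, with $v\le n$ blocks. Define two multigraphs on the blocks. The *feature graph* has the factors as edges, and the *time graph* has the links as edges. Let $c_F$ and $c_T$ be their numbers of components. In either graph, a component is *regular* if it consists of two blocks of size two joined by two edges.

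Consider a feature component with $v'$ blocks and $e'$ edges. Necessarily $v'\ge2$. By Wick's formula, the cumulant of a block of size $m$ is a sum over the $2^{m-1}(m-1)!$ pairings that join its slots in one cycle. Choosing such a pairing at every block turns the component into a ribbon graph, possibly nonorientable. Each face contributes the trace of a product of matrices $\Omega_t$, and Euler's formula allows at most $e'-v'+2$ faces. After division by $D^{e'/2}$, the component contributes at most
$$(Cn)^{2e'}p^{2-v'}$$
in absolute value, uniformly in the time indices. A regular component contributes at most $1+o(1)$, by (S2).

Now sum over the time indices, dropping the constraints on them. For a time component with $v'$ blocks and $e'$ edges, use the row-sum bound on a spanning tree and the entry bound on the other edges. The result is at most
$$NC^{v'-1}(C/\tau)^{e'-v'+1}=C^{e'}B\tau^{v'-e'} .$$
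A regular time component contributes $\operatorname{tr}Z^2\le(1-2c)B$, because $m_2(\zeta)<1$. The four ends contribute $O(N^{-2})$.

Apart from the prefactors just listed, the weight of the partition is thus at most
$$B^{c_T-2-n/2}\,\tau^{v-n}\,p^{2c_F-v}. \tag{S3}$$

Form a third multigraph whose nodes are the feature and time components. Each block is an edge between the two components containing it. Since each chain is connected, this graph has at most two connected components. Hence
$$g=v+2-c_F-c_T\ge0.$$
Put $\delta=(v-2c_F)+(n-v)+2g$, a sum of three nonnegative integers, and let $\eta=\max(B^{-1/2},\sqrt B/p)\le N^{-c_0/2}$. Then (S3) is at most
$$(\sqrt B/p)^{v-2c_F}B^{-g-(n-v)/2}\le\eta^\delta .$$

*Step 3: Counting.* Call a slot irregular if either of its two components is irregular. We claim that there are $O(\delta+1)$ irregular slots.

- Blocks of size at least three, which we call large, contain at most $6(n-v)$ slots in total.
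- Feature components with at least three blocks contain at most $3(v-2c_F)$ blocks in total. Every other irregular feature component has two blocks, one of them large.
- If a time component has one block, that block is large, contains an end slot, or equals $\{t_i,s_{i+1}\}$. In the last case its feature component is irregular, since there is no fold. There are therefore $O(\delta+1)$ time components with one block.
- Over all time components, $\sum(v'-2)=v-2c_T\le2g$. By the preceding bound, those with at least three blocks contain $O(\delta+1)$ blocks in total.
- An irregular time component with two blocks contains a large block or an end slot.

This proves the claim.

We also have $\delta\ge1$. If $\delta=0$, all blocks are pairs, all feature components are regular, and the third graph consists of one tree for each chain. A leaf is a time component with one block. In the absence of folds, that block must consist of the two ends of the chain. Each tree would then have at most one leaf, which is impossible.

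A partition with $u$ irregular slots is determined by those slots, their blocks, and the partner of the first slot in each maximal run of regular slots. Indeed, regularity determines each subsequent partner along the run. End slots are irregular, so there are at most $u$ runs. There are hence at most $(2n)^{3u}$ such partitions.

Each of them has at least $k-u/4$ regular time components and at most $k$ regular feature components. The prefactors from irregular components total at most $(Cn)^{Cu}$. Consequently,
$$\mathbb E(a^\top Q_kb)^2\le(1-c)^k\sum_{\delta\ge1}(Cn)^{C(\delta+1)}\eta^\delta .$$
Since $n\le4\log^2N$, the lemma follows. ∎

**Lemma 4.** *Under (S1), for each fixed $\kappa>0$,*
$$\lambda_{\max}(\pm W-\kappa^2\Pi_*)\le\mathcal E(\zeta_0)+o_P(1).$$
*For fixed $\zeta>\zeta_0$ and deterministic flat $a,b$,*
$$a^\top\big(\mathcal E(\zeta)I-W+\kappa^2\Pi_*\big)^{-1}b=a^\top Zb+o_P(1). \tag{S4}$$

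*Proof.* Let $m=\lceil\log^2N\rceil$. Sum Lemma 3 over the real Fourier basis, whose vectors are flat, and apply Markov's inequality. With high probability, $\|Q_k\|_F\le N^2(1-c)^{k/2}$ for all $k\le m+1$.

For $P(x)=Z^{-1}-xW+x^2V$, the recursion gives
$$P(x)\sum_{k=0}^mx^kQ_k=I-x^{m+1}Z^{-1}Q_{m+1}+x^{m+2}VQ_m .$$
We have $\|Z^{-1}\|=O(N^2)$. The last two terms are therefore smaller than every power of $1/N$, uniformly for $x\in[-1,1]$. So $P(x)$ is invertible on this interval. Since $P(0)\succ0$, continuity gives $P(\pm1)\succ0$.

Now $P(\pm1)=\mathcal E(\zeta)I\mp W+\kappa^2\Pi_*+o(1)$ in operator norm. Letting $\zeta\downarrow\zeta_0$ proves the first claim.

The same identity and Lemma 3 give $a^\top P(1)^{-1}b=a^\top Zb+o_P(1)$. Because $\mathcal E(\zeta)>\mathcal E(\zeta_0)$, the first claim bounds the norm of the inverse in (S4). That inverse consequently differs from $P(1)^{-1}$ by $o_P(1)$. ∎

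The remaining lemmas are used for the lower bounds. Lemma 5 is a Markov-chain Hoeffding bound of the type proved by León and Perron (2004).

**Lemma 5.** *Let $z,z'$ be independent label sequences from model (1), and put $S=\langle z,z'\rangle$. Then $\mathbb Ee^{sS}\le e^{N\tau s^2/2}$ for all real $s$. Consequently, for $0\le a<1$,*
$$\mathbb E\exp\{aS^2/(2N\tau)\}\le(1-a)^{-1/2}.$$

*Proof.* The products $z_tz_t'$ form a symmetric two-state chain that keeps its state with probability $b=(1+\rho^2)/2$. Its symmetrized tilted transition matrix has norm
$$\mu(s)=b\cosh s+\sqrt{b^2\sinh^2s+(1-b)^2}.$$
Since $b/(1-b)=\tau\ge1$, for $s\ge0$ we have
$$(\log\mu)'(s)=\frac{\sinh s}{\sqrt{\sinh^2s+\tau^{-2}}}\le\tau\tanh s\le\tau s.$$
Thus $\mathbb Ee^{sS}\le\mu(s)^{N-1}\cosh s\le e^{N\tau s^2/2}$. Averaging over a Gaussian $s$ gives the second claim. ∎

Lemma 6 collects known consequences of the logarithmic Sobolev inequality on $SO(p)$. The metric is the one induced by the Frobenius inner product.

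**Lemma 6.** *Haar measure $\mu$ on $SO(p)$ has the following properties.*

*(i) (Meckes, 2019, Chapter 5.) A 1-Lipschitz function, centered at its mean, is sub-Gaussian with variance proxy $C/p$.*

*(ii) (Bobkov and Götze, 1999.) For smooth $f$, $\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{C\|\nabla f\|^2/p}$.*

*(iii) (Otto and Villani, 2000.) The quadratic Wasserstein distance satisfies $W_2^2(\mu',\mu)\le(C/p)\operatorname{KL}(\mu'\|\mu)$ for every probability measure $\mu'$.*

Let $A$ be the upper left $r\times r$ block of a Haar matrix $O$. Part (i) and a net of the unit sphere give, for $m\ge0$,
$$\Pr\big\{\|A\|>C\sqrt{(r+m)/p}\big\}\le e^{-m}. \tag{S5}$$
Put $U=JAJA^\top$, $\xi=\operatorname{tr}U$ and $D_0=(p-1)(p+2)/2$.

General concentration does not give the exact constant for $\xi$. Lemma 7 obtains it from an integration-by-parts identity, in the spirit of Chatterjee (2007).

**Lemma 7.** *For $|s|\le cp$,*
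$$\mathbb Ee^{s\xi}\le\exp\left\{\frac{s^2r^2}{2D_0(1-C|s|/p)^2}\right\}.$$
*Also, $\mathbb E\operatorname{tr}U^j=0$ for odd $j$, and $\mathbb E\operatorname{tr}U^2=O(r^2/p^2)$.*

*Proof.* Let $M=\operatorname{diag}(J,0)$ and $M'=OMO^\top$. Then $\operatorname{tr}U^j=\operatorname{tr}[(MM')^j]$. The matrices $M'$ and $-M'$ have the same law, which handles odd $j$.

Conjugation acts irreducibly on the traceless symmetric matrices. On that space, $M'$ therefore has covariance $(r/D_0)I$. It follows that
$$\mathbb E\xi^2=\frac{r^2}{D_0},\qquad \mathbb E\operatorname{tr}U^2=\frac{r^2}{D_0}\Big(\frac12-\frac1p\Big).$$

Summing $[X,[X,M']]$ over an orthonormal basis of skew-symmetric matrices $X$ gives $-pM'$. Thus $\xi$ is an eigenfunction of the Laplacian on $SO(p)$, with eigenvalue $-p$. Its gradient norm is $\|[M,M']\|_F$, which is 4-Lipschitz and has mean square $pr^2/D_0$.

Let $b(s)=\log\mathbb Ee^{s\xi}$ for $s>0$, and let $\mathbb E_s$ denote expectation under the corresponding tilted law. Integration by parts gives $pb'(s)=s\,\mathbb E_s\|\nabla\xi\|^2$. The relative entropy of the tilted law is $sb'(s)-b(s)\le sb'(s)$. Lemma 6(iii) now gives
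$$\sqrt{pb'(s)/s}\le\sqrt{pr^2/D_0}+C\sqrt{sb'(s)/p}.$$
Rearranging and integrating proves the bound for $s>0$. Symmetry covers $s<0$. ∎

## S.2 Proof of Theorem 1

Step 1 separates signal from noise. Step 2 solves the resulting penalized eigenvalue problem. Step 3 transfers the solution to the window.

*Step 1.* Condition on the labels and the pilot estimate. We have $\Sigma_k\preceq\Sigma/\pi_k$ and $\|\Delta_k\|_F^2\le h^2/\pi_k=o(p)$. Thus (S1) holds on an event of probability tending to one.

Write $\psi_t=\bar\mu+\mu_{z_t}+\phi_t$, where $\sum_k\pi_k\mu_k=0$. Assumption 2 gives
$$\langle\mu_k,\mu_l\rangle=\tfrac12\operatorname{tr}(\Delta_k\Delta_l)+o_P(h^2).$$
Choose the basis of Lemma 2 so that
$$\frac{N\operatorname{tr}(\Delta_k\Delta_l)}{2\sqrt{DB}}=\sum_{j\ge1}\lambda_jf_j(k)f_j(l),\qquad \sqrt\Lambda=\lambda_1\ge\dots\ge\lambda_{K-1}\ge0.$$
Put $Y=(G-DI)/\sqrt{DB}$. For $v\perp\mathbf 1$,
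$$\sqrt{DB}\,v^\top(Y-W)v=\Big\|\sum_tv_t\mu_{z_t}\Big\|_F^2+2\Big\langle\sum_sv_s\mu_{z_s},\sum_tv_t\phi_t\Big\rangle-\sum_tv_t^2\big(\|\psi_t\|_F^2-\|\phi_t\|_F^2\big).$$
By (S1) and Bernstein's inequality, the differences in the last sum are uniformly $o(p)+O_P(\sqrt p\log N)$. This is negligible compared with $\sqrt{DB}$.

For the middle term, let $b_k=(\langle\mu_k,\phi_t\rangle)_t$. Its entries are independent and centered, with variance $O(h^2)$. By Lemma 2, $\mathbb E\,b_k^\top(I+\Pi_*)^{-1}b_k=O(h^2B)$. Cauchy–Schwarz bounds the middle term by
$$O_P(\sqrt{Nh^2B})\,v^\top(I+\Pi_*)v.$$
This is also negligible, since $Nh^2/D=O(\varepsilon_0)$. Hence, uniformly over $v\perp\mathbf 1$,
$$v^\top Yv=v^\top Wv+\sum_{j\ge1}\lambda_j(a_j^\top v)^2+o_P(1)\,v^\top(I+\Pi_*)v. \tag{S6}$$

Now apply Lemma 4 with $\kappa^2=\varepsilon/2$, for a fixed $\varepsilon\in(0,1]$. The corresponding edge $\mathcal E(\zeta_0)$ is $O(\varepsilon^{-1/3})$. For $\rho_0=1$ this follows from (4), and otherwise the edge is bounded. Therefore, with high probability, for all $v\perp\mathbf 1$,
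$$|v^\top Yv|,\ |v^\top Wv|\ \le\ \|v\|_\varepsilon^2:=\varepsilon\,v^\top\Pi_*v+C\varepsilon^{-1/3}\|v\|^2. \tag{S7}$$

*Step 2.* For fixed real $s$, let
$$\Phi(s)=\max_{v\perp\mathbf 1,\ \|v\|=1}\Big\{v^\top(W-\kappa^2\Pi_*)v+\sum_{j\ge1}(\lambda_j+s)(a_j^\top v)^2\Big\}.$$
We claim that $\Phi(s)\to\Theta(\lambda+s)$ in probability. Fix $\zeta>\zeta_0$, and let $\mathcal G$ be the inverse in (S4). With high probability it is positive definite and has bounded norm.

By Lemmas 2 and 4, $(a_i^\top\mathcal Ga_j)_{i,j\ge1}\to\chi(\zeta)I$. If $(\lambda+s)\chi(\zeta)<1$, it follows that $\sum_{j\ge1}(\lambda_j+s)a_ja_j^\top\prec\mathcal G^{-1}$ with high probability. Thus $\Phi(s)\le\mathcal E(\zeta)$. Taking the infimum over such $\zeta$ gives the upper bound.

For the lower bound, use the vector
$$v=\mathcal Ga_1-\frac{a_0^\top\mathcal Ga_1}{a_0^\top\mathcal Ga_0}\,\mathcal Ga_0,$$
which is orthogonal to $\mathbf 1$. The coefficient in its second term is $o_P(1)$. Hence $v^\top\mathcal G^{-1}v\to\chi(\zeta)$ and $a_j^\top v\to\delta_{j1}\chi(\zeta)$.

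The function $x\mapsto a_1^\top(xI-W+\kappa^2\Pi_*)^{-1}a_1$ is convex above the spectrum. It converges to a differentiable limit, so its derivative converges too. This gives $\|v\|^2\to|\chi'(\zeta)|/\mathcal E'(\zeta)$. Therefore
$$\Phi(s)\ge\mathcal E(\zeta)+\big\{(\lambda+s)\chi(\zeta)^2-\chi(\zeta)\big\}\frac{\mathcal E'(\zeta)}{|\chi'(\zeta)|}-o_P(1).$$
If $\lambda+s>\lambda_c$, choose $\zeta$ so that the expression in braces vanishes. Otherwise let $\zeta\downarrow\zeta_0$, where $\mathcal E'$ vanishes. This proves the claim.

Suppose that a unit vector $v\perp\mathbf 1$ attains $\Phi(0)$ up to $o_P(1)$. Then
$$\Phi(s)\ge\Phi(0)+s\sum_{j\ge1}(a_j^\top v)^2-o_P(1).$$
By Lemma 2 the sum equals $R^2(v)+o_P(1)$. Letting $s$ tend to zero from both sides gives
$$R^2(v)\to\Theta'(\lambda). \tag{S8}$$

Put $\Pi=\sigma^2L/\varepsilon_0=(\kappa^2+o(1))\Pi_*$. Consider the quadratic form defining $\Phi(0)$ and the form of $Y-\Pi$. By (S7) with $\varepsilon<\kappa^2/2$, a unit vector at which either form is bounded below has $v^\top\Pi_*v=O_P(1)$. On such vectors the two forms differ by $o_P(1)$, by (S6). Thus the maximum of $v^\top(Y-\Pi)v$ over unit $v\perp\mathbf 1$ tends to $\Theta(\lambda)$, and its near-maximizers satisfy (S8).

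*Step 3.* We have $G=D(I+\varepsilon_0Y)$. Condition (2) implies $\|\hat v\|^2+\varepsilon_0\hat v^\top\Pi\hat v\le1$. Hence
$$T=\frac{\|\hat v\|^2-1}{\varepsilon_0}+\hat v^\top Y\hat v\le\hat v^\top(Y-\Pi)\hat v. \tag{S9}$$
Conversely, take a unit $v\perp\mathbf 1$ and use $u=Hv/\|Hv\|$ in Step 3 of the algorithm. Lemma 1 gives $F-F^2\preceq I-F\preceq\varepsilon_0\Pi$, so
$$T\ge\frac{(Fv)^\top Y(Fv)-v^\top\Pi v}{v^\top Fv}. \tag{S10}$$

Choose $v$ to maximize $v^\top(Y-\Pi)v$. Then $\|v-Fv\|^2\le1-v^\top Fv=O_P(\varepsilon_0)$. Since $F$ commutes with $\Pi_*$, (S7) gives
$$|v^\top Yv-(Fv)^\top Y(Fv)|\le\|v-Fv\|_\varepsilon\,\|v+Fv\|_\varepsilon\le\varepsilon^{1/3}O_P(1)+o_P(1).$$
As $\varepsilon$ is arbitrary, (S10) yields $T\ge\Theta(\lambda)-o_P(1)$.

The inequality in (S9), together with (S7), now gives $\hat v^\top\Pi_*\hat v=O_P(1)$. The equality in (S9) then gives $\|\hat v\|^2=1-O_P(\varepsilon_0)$. Consequently $T\to\Theta(\lambda)$, and $\hat v/\|\hat v\|$ is a near-maximizer of $Y-\Pi$. An application of (S8) finishes the proof. ∎

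## S.3 Proof of Corollaries 1 and 2

Parseval's identity gives $\int c^2\,d\omega/(2\pi)=\tau$. By Cauchy–Schwarz, $\chi(\zeta_0)^2\le m_2(\zeta_0)=1$, so $\lambda_c\ge1$. Moreover,
$$\frac\tau{c(\omega)}=\frac{1+\rho^2}{(1+\rho)^2}+\frac12\tau\sqrt{\tau^2-1}\,\ell(\omega).$$
For $\kappa=1$, it follows that $\zeta_0=(1+\rho_0^2)/(1+\rho_0)^2$ and $m_1(\zeta_0)=\chi(\zeta_0)=1$. For $0<\rho_0<1$, equality in Cauchy–Schwarz forces $g_{\zeta_0}=c/\tau$ in the limit, and hence $\kappa=1$.

For $\rho_0=1$, (4) places the edge at $\alpha=\kappa^{-4/3}$. Therefore $\lambda_c=(\kappa^{2/3}+\kappa^{-2/3})/2$, which equals one only at $\kappa=1$. Above the threshold,
$$\lambda=\frac{\kappa^2\alpha(1+\alpha)}2,\qquad \Theta=\frac{\kappa^2\alpha^2}2+\frac1{\kappa^2\alpha}.$$
Differentiating gives the stated accuracy.

It remains to treat long windows. Write $\Pi=\kappa_N^2\Pi_*$ with $\kappa_N\to\infty$. Relations (S7), (S9) and (S10) still hold. Apply (S10) to a unit sinusoid $v$ of frequency $2\pi/N$. It satisfies $v^\top\Pi_*v=O(B^{-2})$ and $v^\top Fv\to1$, so
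$$T\ge-O_P(1)-O(\kappa_N^2B^{-2}).$$
On the other hand, (S7) and (S9) give $T\le O_P(1)-(\kappa_N^2-1)\hat v^\top\Pi_*\hat v$. Thus $\hat v^\top\Pi_*\hat v\to0$. The equality in (S9) gives $\|\hat v\|\to1$, because $\varepsilon_0\kappa_N^2B^{-2}=O(\sigma^2/N^2)$.

For every fixed $\kappa$ and $j\ge1$, Lemma 2 and (4) now imply
$$(a_j^\top\hat v)^2\le\hat v^\top(I+\kappa^2\Pi_*)\hat v\cdot a_j^\top(I+\kappa^2\Pi_*)^{-1}a_j\le\sqrt2/\kappa+o_P(1).$$
Letting $\kappa\to\infty$ proves that $R^2(\hat v)\to0$. ∎

## S.4 Proof of Theorem 2

We use the second moment method, as in Banks et al. (2018) and Perry et al. (2018). Step 1 isolates its leading term, Step 2 bounds the remainder, and Step 3 draws the conclusions.

*Step 1.* Let $\mathcal L_{z,O}$ be the likelihood ratio against $\mathbb Q$ for given parameters. A Gaussian integral gives
$$\mathbb E_{\mathbb Q}\mathcal L_{z,O}\mathcal L_{z',O'}=\mathcal K(1),\qquad \mathcal K(u)=\prod_t\det(I-uz_tz_t'\Delta\Delta')^{-1/2}.$$
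Define $A,U,\xi$ from the Haar matrix $O^\top O'$. Put $S_j=S$ for odd $j$ and $S_j=N$ for even $j$. For complex $|u|\le2$,
$$\mathcal K(u)=\exp\{\tfrac12uS\theta^2\xi+\mathcal R(u)\},\qquad \mathcal R(u)=\sum_{j\ge2}\frac{S_j(u\theta^2)^j}{2j}\operatorname{tr}U^j .$$

*Step 2.* Fix the labels. Use Lemma 7 for $j=2$ and for odd $j$. For the remaining terms, use $|\operatorname{tr}U^j|\le r\|A\|^8$ and (S5). Since $r\le N$,
$$|\mathbb E\mathcal R(u)|\le C\Big(\frac{Nh^4}{p^2}+\frac{Nh^8r}{p^4}\Big)\le C(\Lambda+\Lambda^2). \tag{S11}$$
Let $\|\cdot\|_6$ denote the Schatten 6-norm. Differentiating each trace and applying Hölder's inequality gives, on $\{\|A\|\le1\}$,
$$\|\nabla_A\mathcal R(u)\|_F\le CN\theta^4\|A\|_6^3. \tag{S12}$$

Let $d(A)$ be the Frobenius distance from $A$ to the operator norm ball of radius $C\sqrt{r/p}$. It is 1-Lipschitz and, for large $C$, has median zero. Hence $\mathbb Ee^{cp\,d(A)^2}\le C$. Splitting each singular value at this radius gives
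$$\|A\|_6^6\le C\{r^4/p^3+d(A)^2\}.$$
By Lemma 6(ii), for every fixed $q>0$,
$$\mathbb Ee^{q\mathcal R(1)}\le C_q\,\mathbb E\exp\big\{Cq^2(N\theta^4/p)^2\,p\,d(A)^2\big\}=O(1).$$

*Step 3.* We have $|S|\theta^2\le N\theta^2=o(p)$. Apply Hölder's inequality with a fixed exponent close to one on the leading term, followed by Lemma 7. Since $\theta^4r^2/(8D_0)\sim\Lambda/(2N\tau)$, there is a constant $a<1$ such that
$$\mathbb E[\mathcal K(1)\mid z,z']\le C\exp\{aS^2/(2N\tau)\}. \tag{S13}$$
Lemma 5 bounds the second moment. Cauchy–Schwarz then gives $\mathbb P(\mathcal A)\le C\sqrt{\mathbb Q(\mathcal A)}$ for every event $\mathcal A$, which proves the testing claim.

For recovery, put $\mathcal M=\mathbb E_{z,O}[\mathcal L_{z,O}\,zz^\top/N]$. By (S13), and Lemma 5 with a slightly larger $a$,
$$\mathbb E_{\mathbb Q}\|\mathcal M\|_F^2=\mathbb E[S^2\mathcal K(1)]/N^2=O(\tau/N).$$
Every unit-vector estimator therefore satisfies
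$$\mathbb E_{\mathbb P}\langle v,z\rangle^2/N=\mathbb E_{\mathbb Q}\,v^\top\mathcal Mv=O(B^{-1/2}).\qquad∎$$

## S.5 Proof of Theorem 3

*Step 1.* The advantage is the $L^2(\mathbb Q)$ norm of the projection of $d\mathbb P/d\mathbb Q$ onto polynomials of degree at most $k$. The odd Hermite components of $\mathcal L_{z,O}$ vanish, and its component of degree $2j$ is homogeneous of degree $j$ in $\Delta$. Therefore
$$\mathrm{Adv}_k^2=\mathbb E\sum_{j\le k/2}[u^j]\,\mathcal K(u). \tag{S14}$$
The coefficients are dominated in absolute value by those of $(1-u)^{-N^2}$. So the sum is at most $2N^k$ in absolute value.

Set $m=(k+3)\log N$. By Lemmas 5 and 7 and (S5), the event
$$\mathcal A=\Big\{|S|\le\sqrt{2mN\tau},\quad \|A\|\le C\sqrt{(r+m)/p},\quad |\xi|\le Cmr/p\Big\}$$
fails with probability $O(e^{-m})$. Its complement thus contributes $o(1)$ to (S14).

*Step 2.* Fix the labels and $|u|\le2$. Bounds (S11) and (S12) did not use the condition on $N\theta^2/p$, so they apply here. On the convex set where $\|A\|\le\min\{1,C\sqrt{(r+m)/p}\}$, the function $\mathcal R(u)$ has Lipschitz constant at most
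$$C\sqrt p\,\Lambda(1+m/r)^{3/2}.$$
Extend its real and imaginary parts from this set, preserving the Lipschitz constant and the bound $O(N^2)$. Call the extension $\widetilde{\mathcal R}(u)$. Its mean is $O(\Lambda)+o(1)$, by (S11) and (S5). By Lemma 6(i), both of its parts are sub-Gaussian with variance proxy $C\Lambda^2(1+m/r)^3$.

*Step 3.* Cauchy's formula gives, for $1<b\le2$ and any $f$ analytic on the disk of radius $b$,
$$\Big|\sum_{j\le k/2}[u^j]f(u)\Big|\le\frac b{b-1}\int_0^{2\pi}|f(be^{i\omega})|\,\frac{d\omega}{2\pi}. \tag{S15}$$

In case (a), $m=o(r)$. Thus the real part of $\widetilde{\mathcal R}$ has bounded exponential moments of every fixed order. On $\mathcal A$ we also have $|S|\theta^2\le Cp\sqrt m/r=o(p)$. Fix $b>1$ with $b^2\limsup\Lambda<1$. The argument leading to (S13), with $\widetilde{\mathcal R}$ in place of $\mathcal R$, and Lemma 5 show that $\mathbb E[1_{\mathcal A}|\mathcal K(u)|]=O(1)$ uniformly on $|u|=b$. Now apply (S15) to $\mathcal K$.

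In case (b), $|S\theta^2\xi|\le C\sqrt\Lambda\,m^{3/2}=o(1)$ on $\mathcal A$. The mean and variance proxy of $\widetilde{\mathcal R}$ also tend to zero. Hence $\mathbb E[1_{\mathcal A}|\mathcal K(u)-1|]\to0$ uniformly on $|u|=2$. Applying (S15) to $\mathcal K-1$ gives the result. ∎

## S.6 Proof of Theorem 4

Let $\mathcal Z$ be the set of sign sequences with at most $B$ sign changes. Then $\log|\mathcal Z|=O(B\log N)$. The true number of changes is binomial with mean $(N-1)(1-\rho)/2\le B/2$, so $z\in\mathcal Z$ with high probability.

For $z'\in\mathcal Z$ with average $\bar z'$, let $\Psi(z')$ be the sum of the $r$ largest singular values of
$$\sum_t(z'_t-\bar z')\,y_ty_t^\top .$$
Condition on the labels and the pilot. Centering removes the baseline from the mean of this matrix. The mean is therefore $\langle z'-\bar z'\mathbf 1,z\rangle$ times a rank-$r$ matrix whose nonzero singular values are $(1+o_P(1))\theta$.

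The norm defining $\Psi$ is the supremum of $\langle M,\cdot\rangle$ over matrices $M$ of rank at most $r$ and operator norm at most one. This set has a $1/4$-net in operator norm of size $e^{Crp}$. The difference between a member and its nearest net point is one quarter of the sum of two members. So the supremum is at most twice the maximum over the net.

Put $u=C(rp+B\log N)$. Bernstein's inequality for Gaussian quadratic forms, with a union bound over the net and $\mathcal Z$, bounds the noise by $C(\sqrt{Nru}+u)$ with high probability. The hypotheses give $u=o(Nr\theta^2)$, so this bound is $o(Nr\theta)$. Since $\bar z\to0$, we obtain
$$\max_{z'\in\mathcal Z}\left|\frac{\Psi(z')}{Nr\theta}-\frac{|\langle z',z\rangle|}N\right|\to0$$
in probability.

A maximizer of $\Psi$ therefore agrees with $z$ or $-z$ at all but $o_P(N)$ time points. Under static connectivity the mean matrix is zero, and the same noise bound gives $\max_{\mathcal Z}\Psi=o_P(Nr\theta)$. The test that rejects when this maximum exceeds $Nr\theta/2$ thus has both error probabilities tending to zero. ∎
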